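# Trading Time for Regret in Online Local Learning with High-Order Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

In online local learning, a learner repeatedly predicts the labels of $r$ out of $n$ items and competes with the best fixed assignment of $L$ labels. For $r=2$, regret $O(\sqrt{nLT})$ over $T$ rounds is attainable in polynomial time. Awasthi, Charikar, Lai and Risteski asked whether subexponential time does better, and how to regularize high-order pseudo-moments. We answer both questions using the fractional covering upper bound on the partition function and a matrix version of it. For every even $r$ and every $k\le n$, we obtain regret $\tilde O(\sqrt{Tm_k})$ in time $(nL)^{O(k)}\mathrm{poly}(T)$, where $m_k=k\min\{n/k,\sqrt{nL/k}\}^r$. For odd $r$ we obtain the same dependence on $n$, $k$ and $T$, and lose a power of $L$ when $L<n/k$. A low-degree lower bound for a planted problem matches $m_k$ for every arity.

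## 1 Introduction

Many prediction tasks concern a few items at a time, although the best explanation of the data is a labeling of all items. Examples include predicting whether two users belong to the same community, or predicting an entry of a low-rank tensor. Online local learning [5] models these tasks without distributional assumptions. In each round an adversary selects $r$ items, and the learner labels them.

Exponential weights over all labelings has regret $O(\sqrt{Tn\ln L})$, but its predictions are marginals of an intractable graphical model. For pairs, a semidefinite relaxation achieves $O(\sqrt{nLT})$, and planted subgraph assumptions indicate that polynomial time cannot do substantially better [1]. The authors of [1] asked whether subexponential time improves this bound. They suggested maintaining high-order pseudo-moments, and identified the choice of regularizer as the obstacle.

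We take the regularizer from approximate inference. Hazan, Peng and Shashua [12] bound a partition function by replacing the entropy with a weighted sum of region entropies, and tighten the bound by optimizing the weights. Using their bound as a potential function gives a short affirmative answer to the question of [1]. For higher arities and fewer labels, we replace the region beliefs by a matrix whose diagonal holds these beliefs. Writing $M=n/k$, our learners run in time $(nL)^{O(k)}\mathrm{poly}(T)$ and have regret $O(\sqrt{Tm\ln(nL)})$, with the following values of $m$.

| Case | $m$ | Result |
|---|---|---|
| every $r$ and $L$ | $kM^r$ | Theorem 2 |
| even $r$, $L\le M$ | $k(ML)^{r/2}$ | Theorem 6 |
| odd $r$, $L\le M$ | $k\big(M^{r/2}L^{(r+1)/2}+M^{(r-1)/2}L^r\big)$ | Theorem 8 |

Under an explicit low-degree hypothesis, these bounds are optimal up to logarithms for every even arity. For odd arity they are optimal when $L$ is polylogarithmic or $L\ge M$. Between these ranges a gap in the power of $L$ remains.

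Section 2 defines the problem. Section 3 derives the covering learner, and Section 4 derives the matrix learners, where odd arity requires most of the work. Section 5 compares the results with lower bounds.

## 2 Notations, Problem Setup and Background

Fix $r\ge2$ and let $L\ge 2$. Throughout, $C$ and the constants in $O(\cdot)$ depend only on $r$. In round $t=1,\dots,T$:

1. The adversary presents a tuple $u_t$ of $r$ distinct items from $[n]$.
2. The learner chooses a distribution $b_t$ on $[L]^r$.
3. The adversary reveals a payoff table $g_t:[L]^r\to[-1,1]$.

The adversary may be adaptive, and $T$ is known. For a labeling $x\in[L]^n$ we write $g_t(x)=g_t(x_{u_t})$. The regret is

$$\max_x\sum_{t}g_t(x)-\sum_t\langle b_t,g_t\rangle .$$

The integer $k\in[n]$ controls the running time, and $M=n/k$. We count real arithmetic operations, and charge $\mathrm{poly}(d)$ for the eigendecomposition of a $d\times d$ matrix.

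A *region* is a set $S\subseteq[n]$. We consider families of regions with *covering numbers* $c_S\ge0$ such that

$$\sum_{S\supseteq u}c_S\ge1\quad\text{for every $r$-set }u. \tag{1}$$

The local consistency polytope $\mathcal L$ consists of distributions $b_S$ on $[L]^S$ and $b_u$ on $[L]^u$, where $b_u$ is the marginal of $b_S$ whenever $u\subseteq S$. For $\phi(x)=\sum_u\phi_u(x_u)$, define

$$U(\phi)=\max_{b\in\mathcal L}\Big\{\sum_u\langle b_u,\phi_u\rangle+\sum_Sc_SH(b_S)\Big\}. \tag{2}$$

By (1), every item is covered with weight at least one. Shearer's inequality [16] therefore gives $H(p)\le\sum_Sc_SH(p_S)$ for every distribution $p$ on labelings. The Gibbs variational principle then yields the bound of [12]:

$$\max_x\phi(x)\le\ln\sum_xe^{\phi(x)}\le U(\phi). \tag{3}$$

## 3 Computing Predictions from Covering Bounds

Exponential weights plays the marginals of a Gibbs distribution. We play the beliefs that attain its covering bound.

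> **The covering learner.** Given covering numbers satisfying (1), and $\eta>0$. For $t=1,\dots,T$:
>
> 1. Find a maximizer $b$ of (2) for $\phi=\eta\sum_{t'<t}g_{t'}$.
> 2. Receive $u_t$ and play $b_{u_t}$.

Figure 1: *Following the regularized leader, with the covering entropy as the regularizer.*

**Theorem 1.** *For a suitable $\eta$, the covering learner has regret at most*

$$\Big(2T\ln L\sum_Sc_S|S|\Big)^{1/2}.$$

**Proof:** Let $b$ maximize (2) at $\phi$. Entropy is $1$-strongly concave in the $\ell_1$ norm. Hence the objective at any $b'\in\mathcal L$ is at most

$$U(\phi)-\tfrac12\sum_Sc_S\|b'_S-b_S\|_1^2\le U(\phi)-\tfrac12\|b'_u-b_u\|_1^2$$

for every $u$. The last step uses (1) and the fact that marginalization contracts the $\ell_1$ norm. For a table $g$ on $u$, it follows that

$$U(\phi+\eta g)\le U(\phi)+\eta\langle b_u,g\rangle+\eta^2/2 .$$

Summing over rounds and applying (3) bounds the regret by $U(0)/\eta+\eta T/2$. Now use $U(0)=\ln L\sum_Sc_S|S|$ and optimize $\eta$. □

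Tightening this bound is a linear program in the covering numbers, and it has a closed-form solution.

**Theorem 2.** *Let $r\le\ell\le n$. Over regions of size at most $\ell$, the minimum of $\sum_Sc_S|S|$ subject to (1) is $\ell\binom nr/\binom\ell r$. Consequently, regret $O(\sqrt{TkM^r\ln L})$ is attainable in time $(nL)^{O(k)}\mathrm{poly}(T)$.*

**Proof:** Summing (1) over $u$ gives $\sum_Sc_S\binom{|S|}r\ge\binom nr$. The lower bound follows because $\binom jr/j$ is non-decreasing in $j$. It is attained by giving every $\ell$-set the weight $1/\binom{n-r}{\ell-r}$.

For $\ell=\min\{rk,n\}$ the minimum is at most $rkM^r$, and (2) is a concave program of size $(nL)^{O(k)}$. Solve it to accuracy $T^{-2}$. By strong concavity, this changes each prediction by $O(1/T)$ in $\ell_1$, and the regret by $O(1)$. □

For pairs, the regret is $O(n\sqrt{T\ln L/k})$. If $L=n^\alpha$ and $k=n^\delta$ with $1-\alpha<\delta<1$, this is polynomially smaller than $\sqrt{nLT}$, and the running time is subexponential. This answers the question of [1].

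## 4 Tightening High-Order Regret Bounds

In this section we assume $L\le M$, so that $k\le n/2$, and we set

$$N=ML,\qquad \kappa=k\ln N .$$

The factor $M^r$ above arises because a single region must contain the whole query. A matrix entry involves two regions, each of which needs to contain only half of it. The resulting linear predictions need not be distributions, so we first show how to repair them.

A *bettor* receives $u_t$, outputs any vector $y_t\in\mathbb R^{[L]^r}$, and then receives $g_t$. Its wealth is $w_t=w_{t-1}+\langle y_t,g_t\rangle$. It starts at $w_0=1$ and must stay non-negative. The bettor *certifies* $R\ge0$ if, on every sequence and for every $t_0\le T$,

$$w_1,\dots,w_{t_0}<2\quad\Longrightarrow\quad\max_x\sum_{t\le t_0}g_t(x)\le R .$$

**Theorem 3.** *A bettor that certifies $R$ yields a learner with regret at most $4R+2$, with polynomial overhead.*

**Proof:** Let $\hat y_t=(R+1)y_t$. Play a point $b_t$ of the simplex that is nearest to $\hat y_t$ in $\ell_1$. Let $\xi_t$ be a subgradient at $\hat y_t$ of the $\ell_1$ distance to the simplex, so $\|\xi_t\|_\infty\le1$. Give the bettor the table $\tilde g_t=(g_t-\xi_t)/2$. Every vertex $e$ of the simplex satisfies $\|\hat y_t-b_t\|_1\le-\langle\xi_t,e-\hat y_t\rangle$. Therefore

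$$\langle g_t,e-b_t\rangle\le\langle g_t,e-\hat y_t\rangle+\|\hat y_t-b_t\|_1\le2\langle\tilde g_t,e-\hat y_t\rangle .$$

Restart the bettor whenever its wealth reaches $2$, and fix $x$. In a completed run, $\sum\tilde g_t(x)\le R+1$ and $\sum\langle\tilde g_t,\hat y_t\rangle\ge R+1$. In the unfinished run, the first sum is at most $R$ and the second is at least $-(R+1)$. Adding over the runs proves the claim. □

Our bettors use the matrix partition function $\operatorname{tr}e^Y$. We call a quantity *predictable* if it is determined by $u_t$ and the earlier rounds.

> **The matrix bettor.** Set $Y_0=0$ and $w_0=1$. For $t=1,\dots,T$:
>
> 1. Receive a predictable linear map $g\mapsto H_t(g)$ into symmetric $d\times d$ matrices.
> 2. Output the vector $y_t$ defined by $\langle y_t,g\rangle=w_{t-1}\operatorname{tr}(e^{Y_{t-1}}H_t(g))/\operatorname{tr}e^{Y_{t-1}}$.
> 3. Receive $g_t$, put $H_t=H_t(g_t)$, and set $Y_t=Y_{t-1}+H_t-H_t^2$.

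Figure 2: *Matrix exponential weights with a second-order correction.*

**Theorem 4.** *Suppose $\|H_t(g)\|\le1/2$ for every table $g$. Then $w_{t_0}>0$, and every unit vector $\psi$ satisfies*

$$\sum_{t\le t_0}\psi^\top H_t\psi\le\ln(dw_{t_0})+\sum_{t\le t_0}\|H_t\psi\|^2 .$$

**Proof:** We have $e^{z-z^2}\le1+z$ for $|z|\le1/2$. Together with the Golden–Thompson inequality, this gives

$$\operatorname{tr}e^{Y_t}\le\operatorname{tr}\big(e^{Y_{t-1}}(I+H_t)\big)=\frac{w_t}{w_{t-1}}\operatorname{tr}e^{Y_{t-1}} .$$

Thus $dw_{t_0}\ge\operatorname{tr}e^{Y_{t_0}}\ge\exp(\psi^\top Y_{t_0}\psi)$. □

We now construct the matrices. A *register* is a Euclidean space with an orthonormal basis $e_{S,a_S}$, where $|S|\in\{k-1,k\}$ and $a_S\in[L]^S$. Its dimension is at most $2(eN)^k\le e^{3\kappa}$. A labeling $x$ is represented by the unit vector

$$\psi_x=\sum_{|S|\in\{k-1,k\}}\Big(2\tbinom n{|S|}\Big)^{-1/2}e_{S,x_S}.$$

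For a random $x$, the diagonal of $\mathbb E\,\psi_x\psi_x^\top$ lists the region marginals, weighted uniformly within each size. The off-diagonal entries are the information that the covering entropy leaves out.

Let $\nu=(n-k+1)/n\ge1/2$. The operator $E_{i,a}$ removes item $i$ when it has label $a$. It sends $e_{S,a_S}$ to $2\sqrt{M/\nu}\,e_{S\setminus i,\,a_{S\setminus i}}$ if $|S|=k$, $i\in S$ and $a_i=a$. It sends all other basis vectors to zero.

Take a set of positions $P=P_1\sqcup P_2\subseteq[r]$, with one register per position. For a tensor $f\in(\mathbb R^{[n]\times[L]})^{\otimes P}$, define

$$\mathrm{Op}_{P_1,P_2}(f)=\sum f\big[(i_q,a_q)_{q\in P}\big]\bigotimes_{q\in P_1}E_{i_q,a_q}^\top\otimes\bigotimes_{q\in P_2}E_{i_q,a_q}.$$

Its transpose is $\mathrm{Op}_{P_2,P_1}(f)$. Let $z\in\{0,1\}^{[n]\times[L]}$ be the indicator vector of $x$. For $Q\subseteq P$, let $f_Q(x)$ be the tensor obtained by contracting $f$ with $z$ at the positions outside $Q$. We view a payoff table as a tensor supported on one tuple of items.

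**Theorem 5.** *Let $A=\mathrm{Op}_{P_1,P_2}(f)$ and $\Psi=\psi_x^{\otimes P}$.*

*(i) $\Psi^\top A\Psi=f_\emptyset(x)$.*

*(ii) $\|A\Psi\|^2\le4^r\sum_{Q\subseteq P}N^{|Q\cap P_1|}L^{-|Q|}\|f_Q(x)\|^2$.*

*(iii) If $f$ is supported on one tuple of items and has entries in $[-1,1]$, then $\|A\Psi\|^2\le8^rN^{|P_1|}$ and $\|A\|\le(8N)^{|P|/2}$.*

**Proof:** There are $\binom{n-1}{k-1}=\binom nk/M=\nu\binom n{k-1}$ regions of size $k$ that contain $i$. Hence $\psi_x^\top E_{i,a}\psi_x=z_{i,a}$, which proves (i).

Counting regions in the same way, the vectors $E_{i,a}\psi_x$ have Gram matrix

$$\frac2\nu\Big(\frac{n-k}{n-1}zz^\top+\frac{k-1}{n-1}\operatorname{diag}z\Big)\preceq4(zz^\top+I/L),$$

where we used $(k-1)/(n-1)\le1/M\le1/L$. The vectors $E_{i,a}^\top\psi_x$ have squared norm $2M$. Two distinct ones have inner product $2M\frac{k-1}{n-1}z_{i,a}z_{i',a'}$. Their Gram matrix is therefore at most $4(zz^\top+NI/L)$.

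The Gram matrix of tensor products is the tensor product of the Gram matrices, and tensor products preserve the order of positive semidefinite matrices. Expanding the product of the two bounds gives (ii), with $Q$ the set of positions that take the identity term.

For (iii), we have $\|f_Q(x)\|^2\le L^{|Q|}$, so the first bound follows from (ii). Now fix, in each register, the $k-1$ items other than the queried one, together with their labels. On the corresponding subspaces, $A$ acts as $(4M/\nu)^{|P|/2}$ times the table, arranged as an $L^{|P_1|}\times L^{|P_2|}$ matrix. Different choices have orthogonal domains and orthogonal ranges. The table has Frobenius norm at most $L^{|P|/2}$, which gives the second bound. □

Even arity follows by splitting the query in half.

**Theorem 6.** *For even $r$, regret $O(\sqrt{T\kappa N^{r/2}})$ is attainable in time $(nL)^{O(k)}\mathrm{poly}(T)$.*

**Proof:** Let $v=8^rN^{r/2}$. We may assume $T\ge\kappa v$, since the regret never exceeds $2T$. Split $[r]$ into equal parts, and set

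$$A_t=\mathrm{Op}_{P_1,P_2}(g_t),\qquad H_t=\tfrac\eta2(A_t+A_t^\top),\qquad\eta=\tfrac12\sqrt{\kappa/(vT)} .$$

Theorem 5 gives $\|H_t\|\le\eta v\le1/2$, $\Psi^\top H_t\Psi=\eta g_t(x)$ and $\|H_t\Psi\|^2\le\eta^2v$. By Theorem 4, the bettor certifies $(3r\kappa+\ln2)/\eta+\eta vT$. Apply Theorem 3. □

For $r=2s+1$, an unequal split would cost $N^{s+1}$. Instead we group rounds that share items and bound the squares of their payoff sums. The increments of these squares have even arity. Their variances are again sums of squares, over finer groups. We bet on all these sums simultaneously and solve the resulting system of inequalities. Set

$$m=\kappa\big(M^{r/2}L^{(r+1)/2}+M^sL^r\big),\qquad\mu_j=\min\{m,\kappa LM^j\},\qquad\tau_j=\lceil TL^j/\mu_j\rceil .$$

As before we may assume $T\ge m$, so that $\tau_j\le2TL^j/\mu_j$.

**Grouping the rounds.** For a non-empty $K\subseteq[r]$, the *$K$-pattern* of a round is the restriction of its query to the positions in $K$. Call $K$ *heavy* at round $t$ if this pattern has occurred more than $\tau_{|K|}$ times up to and including round $t$. The *class* of the round is a largest heavy set $J$, or $J=\{1\}$ if no set is heavy.

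Within class $J$, cut the rounds of each $J$-pattern into consecutive *batches* of $\tau_{|J|}$ rounds. For $K\supseteq J$, a *$K$-cell* consists of the rounds of one batch that have a common $K$-pattern. All these assignments are predictable, and they have two properties.

(a) *A $K$-cell has at most $\tau_{|K|}$ rounds.* For $K=J$ this holds by construction. A larger $K$ is not heavy at any round of class $J$.

(b) *Class $J$ has at most $2\mu_j/L^j$ batches, where $j=|J|$.* At most $T/\tau_j\le\mu_j/L^j$ batches are complete, and each pattern has at most one incomplete batch. For $j\ge2$, every pattern of the class has occurred more than $\tau_j$ times, so there are at most $T/\tau_j$ patterns. For $j=1$ there are at most $n\le\kappa M=\mu_1/L$ patterns.

Fix a class $J$ and a labeling $x$. From now on, sums over rounds are restricted to this class. Let $\langle\cdot,\cdot\rangle_K$ and $\|\cdot\|_K$ denote the inner product and norm that *average* over $a\in[L]^K$. Let $\gamma_t^K(a)$ be the value of $g_t$ when the positions in $K$ have labels $a$ and the others are labeled by $x$. Thus $\|\gamma_t^K\|_K\le1$. Let $c_K(t)$ be the $K$-cell of round $t$. For $J\subseteq K\subseteq K'$, define

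$$F_t^K=\sum_{t'\in c_K(t),\,t'<t}\gamma_{t'}^K,\qquad G_t^{K,K'}=\sum_{K'\text{-cells }c\subseteq c_K(t)}\Big\|\sum_{t'\in c,\,t'<t}\gamma_{t'}^{K'}\Big\|_{K'}^2 .$$

Finally, let $h(j,j')=\min\{r-j,\ s+j'-j\}$.

**Theorem 7.** *Let $K\supseteq J$ and $\eta>0$, and let $\omega_t\in[0,1]$ be predictable. There is a bettor, using matrices of dimension at most $e^{6r\kappa}$, such that for all $x$ and $t_0$,*

$$\sum_{t\le t_0}\omega_t\langle\gamma_t^K,F_t^K\rangle_K\le\frac{6r\kappa+\ln w_{t_0}}\eta+C\eta\sum_{K'\supseteq K}N^{h(|K|,|K'|)}\sum_{t\le t_0}G_t^{K,K'} .$$

**Proof:** The bettor takes $H_t=0$ outside the class. Split $P=[r]\setminus K$ into parts $P_1,P_2$ of size at most $s$. In round $t$, for $a\in[L]^K$, define

$$A_a=\mathrm{Op}_{P_1,P_2}\big(g_t(a,\cdot)\big),\qquad B_a=\mathrm{Op}_{P_2,P_1}\Big(\sum_{t'\in c_K(t),\,t'<t}g_{t'}(a,\cdot)\Big).$$

The matrices $B_a$ are predictable. Write $\mathbb E_a$ for the average over $a$, and put

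$$\beta_1^2=\mathbb E_a\|B_a\Psi\|^2,\qquad\beta_2^2=\mathbb E_a\|B_a^\top\Psi\|^2,\qquad v_t=N^{|P_1|}\beta_1^2+N^{|P_2|}\beta_2^2 .$$

If $f^a$ is the tensor defining $B_a$, then $\mathbb E_aL^{-|Q|}\|f^a_Q(x)\|^2=G_t^{K,K\cup Q}$. Both $|P_1|+|Q\cap P_2|$ and $|P_2|+|Q\cap P_1|$ are at most $\min\{|P|,s+|Q|\}$. Theorem 5(ii) therefore gives

$$v_t\le2\cdot4^r\sum_{K'\supseteq K}N^{h(|K|,|K'|)}G_t^{K,K'} . \tag{4}$$

The norms of the $B_a$ may be large, so we truncate. Let $\alpha=(8N)^{|P|/2}$, which bounds $\|A_a\|$, and let $V=\mathbb E_aB_a^\top B_a$. Let $\Pi$ project onto the eigenspaces of $V$ with eigenvalue at most $(2\eta\alpha)^{-2}$. Define

$$X=\mathbb E_a\,A_a\otimes B_a\Pi,\qquad H_t=\tfrac{\eta\omega_t}2(X+X^\top).$$

This is a predictable linear function of $g_t$, and it does not depend on $x$. By the triangle and Cauchy–Schwarz inequalities, $\|X\|\le\alpha\|\Pi V\Pi\|^{1/2}\le1/(2\eta)$. Hence Theorem 4 applies, and we use it with the vector $\Phi=\Psi\otimes\Psi$.

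We have $\mathbb E_a\|B_a\Pi\Psi\|^2\le\beta_1^2$ because $\Pi V\Pi\preceq V$. We also have $\mathbb E_a\|\Pi B_a^\top\Psi\|^2\le\beta_2^2$. By Theorem 5(iii),

$$\|X\Phi\|^2\le8^rN^{|P_1|}\beta_1^2,\qquad\|X^\top\Phi\|^2\le8^rN^{|P_2|}\beta_2^2,$$

so $\|H_t\Phi\|^2\le8^r\eta^2v_t$. By Theorem 5(i),

$$\Phi^\top X\Phi=\langle\gamma_t^K,F_t^K\rangle_K-\mathbb E_a\,\gamma_t^K(a)\,(B_a^\top\Psi)^\top(I-\Pi)\Psi .$$

Since $\Psi^\top V\Psi=\beta_1^2$, we have $\|(I-\Pi)\Psi\|\le2\eta\alpha\beta_1$. The last term is thus at most $2\eta\alpha\beta_1\beta_2\le8^r\eta v_t$ in absolute value. Substitute these estimates into Theorem 4, divide by $\eta$, and use (4). □

**Theorem 8.** *For odd $r$, regret $O(\sqrt{Tm})$ is attainable in time $(nL)^{O(k)}\mathrm{poly}(T)$.*

**Proof:** Fix a class $J$, a labeling $x$ and a time $t_0$, and consider only rounds up to $t_0$. Define the non-negative quantities

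$$Z_0=\sum_{\text{batches }c}\Big\|\sum_{t\in c}\gamma_t^J\Big\|_J^2,\qquad Z_{I,K}=\frac1{\tau_{|I|}}\sum_tG_t^{I,K}\quad(J\subseteq I\subseteq K).$$

We say that $Z_0$ has *level* $J$ and $Z_{I,K}$ has level $K$. Let

$$\Delta_t^K=2\langle\gamma_t^K,F_t^K\rangle_K+\|\gamma_t^K\|_K^2 .$$

Then $Z_0=\sum_t\Delta_t^J$.

Next consider an $I$-cell with rounds $t_1<\dots<t_\ell$. By (a), $\ell\le\tau:=\tau_{|I|}$. Each partial sum $\sum_{i'<i}\Delta^K_{t_{i'}}$ is a sum of squares, and for $i\le\ell$ it equals $G_{t_i}^{I,K}$. Adding $\tau-\ell$ copies of the full sum, which is non-negative, gives

$$\sum_{i\le\ell}G_{t_i}^{I,K}\le\sum_{i\le\ell}(\tau-i)\Delta_{t_i}^K .$$

Thus every quantity of level $K$ is at most $\sum_t\omega_t\Delta_t^K$, with predictable weights $\omega_t=1$ or $\omega_{t_i}=1-i/\tau$.

Put $\sigma_j=Tm/\mu_j\ge T$. For each class and each quantity, run the bettor of Theorem 7 with these weights. For level $K$ use $\eta=\theta\kappa/\sigma_{|K|}$, where the constant $\theta$ is chosen below. Our bettor is the average of these $O(1)$ bettors. If its wealth is below $2$, each of them has wealth $O(1)$. Every quantity $Z$ of level $K$, with $j=|K|$, then satisfies

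$$\frac Z{\sigma_j}\le1+\frac C\theta+C\theta\sum_{K'\supseteq K}\frac{\kappa N^{h(j,|K'|)}\tau_j\sigma_{|K'|}}{\sigma_j^2}\cdot\frac{Z_{K,K'}}{\sigma_{|K'|}} . \tag{5}$$

With $j'=|K'|$ and $h=h(j,j')$, the first fraction in the sum is at most

$$2\,\frac{\kappa N^hL^j\mu_j}{\mu_{j'}\,m} .$$

We check that this is at most $2$.

- If $\mu_{j'}=\kappa LM^{j'}$, it is at most $2\kappa M^{h+j-j'}L^{h+j}/m\le2\kappa M^sL^r/m\le2$.
- If $\mu_{j'}=m$, use $h\le r-j$ and $\mu_j\le\kappa LM^j$. It is then at most $2\kappa^2M^rL^{r+1}/m^2\le2$.

Let $\Lambda$ be the largest of the ratios on the left of (5). Then $\Lambda\le1+C/\theta+2^{r+1}C\theta\Lambda$. Choosing $\theta=1/(2^{r+2}C)$ gives $\Lambda=O(1)$.

The rounds of a batch share their $J$-pattern. The payoff of $x$ on a batch $c$ is therefore one coordinate of $\sum_{t\in c}\gamma_t^J$, and it is at most $L^{|J|/2}$ times the norm $\|\cdot\|_J$ of this vector. By (b) and Cauchy–Schwarz, the payoff of $x$ on the class is at most

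$$\sqrt{2\mu_{|J|}Z_0}\le\sqrt{2\Lambda Tm}.$$

There are fewer than $2^r$ classes, so the bettor certifies $O(\sqrt{Tm})$. Apply Theorem 3. □

## 5 Evaluation Against Lower Bounds

We compare our learners with the difficulty of a planted testing problem. Assume that $r$ divides $n$, and split the items into $r$ equal groups. A sample consists of a query $u$, with one uniformly random item from each group, and a table $g\in\{\pm1\}^{[L]^r}$. We observe $T$ samples.

Under the null law the samples are independent and $g$ is uniform. Under the planted law we first draw a uniform labeling $x$. The samples are then independent, and $g$ has density

$$1+\varepsilon\langle g,v(x_u)\rangle,\qquad v(a)=\bigotimes_{q=1}^r\Big(e_{a_q}-\tfrac1L\mathbf 1\Big),$$

with respect to the uniform law. We take $0<\varepsilon\le2^{-r-1}$. The density is positive because $\|v(a)\|_1\le2^r$.

A statistic has *degree $D$* if it is a sum of functions that each depend on at most $D$ samples. Let $\mathrm{Adv}_D$ be the largest difference between the planted and null means of such a statistic, when its null variance is one. Recall that $m_D=D\min\{n/D,\sqrt{nL/D}\}^r$.

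**Theorem 9.** *(i) If $T\varepsilon^2\le\delta m_D/C$ with $\delta\le1/2$, then $\mathrm{Adv}_D^2\le2\delta$.*

*(ii) Let $\Gamma=2^{-r}\varepsilon T\ge10\sqrt T$. Suppose that on every fixed sequence a learner has regret at most $\Gamma/3$ with probability at least $0.9$. Then it yields a test with both error probabilities below $1/5$.*

**Proof:** (i) Let $\lambda_x(u,g)=\varepsilon\langle g,v(x_u)\rangle$, which has null mean zero. The likelihood ratio is $\mathbb E_x\prod_t(1+\lambda_x(u_t,g_t))$. Expanding it into orthogonal components indexed by sets of samples gives

$$\mathrm{Adv}_D^2=\sum_{d=1}^D\binom Td\,\mathbb E_{x,x'}\langle\lambda_x,\lambda_{x'}\rangle^d,$$

where $x,x'$ are independent and the inner product is taken under the null law.

We have $\langle\lambda_x,\lambda_{x'}\rangle=\varepsilon^2\prod_q\rho_q$, where $\rho_q$ is the average of $\mathbf 1[x_i=x_i']-1/L$ over group $q$. The $\rho_q$ are independent. Each is an average of $n/r$ independent centered variables, bounded by $1$ and with variance at most $1/L$. Bernstein's inequality gives

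$$(\mathbb E|\rho_q|^d)^{1/d}\le C\max\Big\{\sqrt{\tfrac d{nL}},\ \tfrac dn\Big\}.$$

Since $\binom Td\le(eT/d)^d$, the $d$-th term is at most $(CT\varepsilon^2/m_d)^d$. For $r\ge2$ the quantity $m_d$ is non-increasing in $d$, so the sum is at most $\sum_{d\ge1}\delta^d\le2\delta$.

(ii) Run the learner on the samples, and answer "planted" if its payoff is at least $\Gamma/3$. Under the null law the payoff is a martingale with variance at most $T$, so the error probability is at most $9T/\Gamma^2\le0.09$.

Under the planted law, $\mathbb E\,g_t(x)=\varepsilon(1-1/L)^r\ge2^{-r}\varepsilon$. By Chebyshev's inequality, $x$ earns at least $2\Gamma/3$ except with probability $0.09$. The error probability is therefore at most $0.19$. □

Theorem 9 is unconditional. To conclude anything about all algorithms, we need the usual low-degree prediction [15] for this particular problem, which we do not prove.

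**Hypothesis.** There is a constant $c$ with the following property. If $L,T\le\mathrm{poly}(n)$, $D\ge\ln^cn$ and $\mathrm{Adv}_D\to0$, then no test running in time $\exp(D/\ln^cn)\,\mathrm{poly}(n)$ has both errors below $1/5$ for all large $n$.

Take $D=\lceil k\ln^{c+2}n\rceil$ and $\varepsilon^2=\min\{4^{-r-1},\,m_D/(T\ln n)\}$. Then $\mathrm{Adv}_D\to0$ by part (i). Moreover, $m_D\ge m_k/\mathrm{polylog}(n)$ and $m_k\ge n$, so part (ii) applies once $T$ exceeds a constant. Under the hypothesis, and for polynomially bounded $L$ and $T$, every learner running in time $(nL)^{O(k)}\mathrm{poly}(T)$ therefore has worst-case regret at least

$$\min\{T,\sqrt{Tm_k}\}/\mathrm{polylog}(n).$$

This matches Theorem 2 when $L\ge M$, Theorem 6 throughout its range, and Theorem 8 when $L$ is polylogarithmic. For pairs, $m_k=n\min\{L,n/k\}$. Up to logarithms, additional time gives no improvement until $k$ reaches $n/L$, and the regret then falls as $k^{-1/2}$. For $r\ge3$ and constant $L$, the regret is of order $\sqrt{Tn(n/k)^{r/2-1}}$, which improves over the whole range of $k$.

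## 6 Related Work

The bound (2), and the idea of tightening it over the covering numbers, are due to Hazan, Peng and Shashua [12]. They rest on entropy inequalities of Shearer type [16]. That work treats inference in a fixed model. Regret also requires control of the curvature of the bound, which is why condition (1) covers queries and not only items.

Hazan, Kale and Shalev-Shwartz [11] obtained near-optimal regret for online max-cut and related problems through matrix exponential weights [20]. Christiano [5] introduced online local learning and the log-determinant regularizer. Awasthi et al. [1] sharpened its analysis to $O(\sqrt{nLT})$. These results concern pairs and polynomial time. Rakhlin and Sridharan [18] use semidefinite hierarchies for online prediction when the constraints follow a known stochastic model. Our queries are adversarial.

For Boolean constraints, the threshold $n(n/k)^{r/2-1}$ is known from offline refutation. Raghavendra, Rao and Schramm [17] reached it for random instances, and Kothari et al. [14] proved matching sum-of-squares lower bounds. Guruswami, Kothari and Manohar [10] and Hsieh, Kothari and Mohanty [13] reached it for arbitrary hypergraphs with random signs. We borrow several ideas from this literature. Our operators are labeled versions of the Kikuchi matrices of Wein, El Alaoui and Moore [21]. The Cauchy–Schwarz step for odd arity follows [6, 2]. The grouping by heavy patterns is an online form of the decompositions in [10, 13]. Those arguments see the whole hypergraph in advance and use independent signs to control variances. We need predictable matrices and arbitrary payoff tables, and we control the variances by the additional bets in Theorem 8.

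The projection step in Theorem 3 is the reduction of Cutkosky and Orabona [7]. The second-order correction in Theorem 4 follows Steinhardt and Liang [19], and the passage from supermartingales to learners is in the spirit of [9]. Theorem 9 is a standard type of low-degree calculation [15, 3], and a similar trade-off between enumeration and spectral methods occurs in sparse PCA [8]. General forms of the low-degree conjecture have counterexamples [4], which is why we state our hypothesis for one problem only.

## 7 Conclusions and Discussion

Fractional covering entropies supply the high-order regularizer sought in [1]. Together with their matrix version, they give a trade-off between time and regret that runs from polynomial time to the regret of exponential weights. The upper bounds are unconditional and hold against adaptive adversaries. Their optimality is conditional on the hypothesis of Section 5.

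We have not determined the dependence on the number of labels for odd arity when $L<n/k$. If $L^{r-1}\le n/k$, Theorem 8 exceeds the lower bound by a factor of $L^{1/4}$, up to logarithms. In general the factor is at most $L^{r/4}$. One source of loss is the average over shared labels in Theorem 7, where we use no cancellation between the terms $A_a\otimes B_a$. Whether such cancellation can be recovered for adversarial tables remains open.
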